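# PACER: Near-Optimal Variance Reduction for Empirical Risk Minimization with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization in which the objective and each of $m$ constraints are averages over $n$ examples. Without constraints, about $n+\sqrt{n/\varepsilon}$ first-order queries are necessary and sufficient for accuracy $\varepsilon$. With many constraints, the known bounds scale as $n/\sqrt\varepsilon$ or $\sqrt n/\varepsilon$. We give a stochastic primal-dual method, PACER, that needs $O(n\ln\ln n+\sqrt{n\ln(m+1)/\varepsilon})$ queries. We then show that the optimal complexity for every $m$ is
$$n+\sqrt{n/\varepsilon}+\min\big\{(n^2\ln (m+1)/\varepsilon)^{1/3},\;n/\sqrt\varepsilon\big\},$$
up to logarithmic factors that do not depend on $m$. The lower bound holds for all randomized algorithms.

## 1 Introduction

Many learning problems come with requirements that are themselves measured on data. A Neyman–Pearson classifier must keep one type of error below a prescribed level (Rigollet and Tong, 2011). A fair regressor must keep the loss of every protected group bounded (Agarwal et al., 2019). Training then takes the form
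$$
\min_{x\in X} f_0(x)\quad\text{subject to}\quad f_j(x)\le 0\ \ (j=1,\dots,m),\qquad f_j:=\frac1n\sum_{i=1}^n f_{ij}, \tag{1}
$$
where $X\subset\mathbb R^d$ is convex and each $f_{ij}$ is convex and smooth.

We count accesses to examples. A *query* $(i,x)\in[n]\times X$ returns $f_{ij}(x)$ and $\nabla f_{ij}(x)$ for $j=0,\dots,m$. With $f_\star$ the optimal value, the goal is a random point $x\in X$ such that
$$
\mathbb E\max\{f_0(x)-f_\star,\ f_1(x),\dots,f_m(x),\ 0\}\le\varepsilon . \tag{2}
$$
Write $M=m+1$ and $\kappa=LD^2/\varepsilon$, where $D$ bounds the diameter of $X$ and $L$ bounds the smoothness of the Lagrangian (Assumption 1).

Two special cases are well understood. Without constraints, accelerated variance reduction needs $O(n\ln\ln n+\sqrt{n\kappa})$ queries (Allen-Zhu, 2017; Song et al., 2020), and $\Omega(n+\sqrt{n\kappa})$ are necessary (Woodworth and Srebro, 2016). With full gradients, constraints are essentially free: $O(\sqrt\kappa)$ passes, or $O(n\sqrt\kappa)$ queries, suffice (Nesterov, 2004; Zhang and Lan, 2022).

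To our knowledge, these two gains have not been combined for general $m$. Gharehmohammadlou and Boob (2026) obtain either the $\sqrt n$ of variance reduction with the unaccelerated rate $1/\varepsilon$, or a bound of order $n/\sqrt\varepsilon+\varepsilon^{-3/2}$. Lu and Xiao (2026) obtain the accelerated count for gradients of the objective, but evaluate the constraints in full.

The difficulty is that the multipliers are driven by constraint *values*, which must also be estimated from samples. The standard analysis of acceleration only absorbs noise in gradients. Moreover, among many constraints, some will be underestimated by chance. We ask whether the rate $\sqrt{n\kappa}$ survives in (1), and how the answer depends on $m$.

**Contributions.** We answer both questions.

1. PACER achieves (2) with $O(n\ln\ln n+\sqrt{n\kappa\ln M})$ queries and $O(md)$ memory (Theorem 2). For fixed $m$, the second term is optimal up to a constant.
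2. A nested variant attains the rate
$$
\mathcal R:=n+\sqrt{n\kappa}+\min\big\{(n^2\kappa\ln M)^{1/3},\ n\sqrt\kappa\big\} \tag{3}
$$
up to a factor $O(\ln\kappa)$ (Theorem 4).
3. No randomized algorithm improves on $\mathcal R$ by more than $O(\sqrt{\ln(n\kappa)})$ (Theorem 5 and Corollary 6).

Thus, up to these factors, constraints are free while $\ln M\le 1+\sqrt{\kappa/n}$, which is the number of passes that the unconstrained problem needs. Beyond that point the cost grows as $(\ln M)^{1/3}$. At $\ln M=n\sqrt\kappa$, sampling has lost its advantage over full gradients.

| Method | Queries (dependence on $n$, $\varepsilon$, and for our results $m$) |
|---|---|
| Full-batch acceleration (Zhang and Lan, 2022) | $n/\sqrt\varepsilon$ |
| Gharehmohammadlou and Boob (2026) | $n+\sqrt n/\varepsilon$, or $n/\sqrt\varepsilon+\varepsilon^{-3/2}$ |
| Lu and Xiao (2026) | $n\ln n+\sqrt{n/\varepsilon}$ for the objective, plus $\tilde O(n/\sqrt\varepsilon+n^{1/4}\varepsilon^{-5/4})$ full constraint Jacobians |
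| **PACER (Theorem 2)** | $n\ln\ln n+\sqrt{n\ln M/\varepsilon}$ |
| **Nested PACER (Theorem 4)** | $\mathcal R\ln(1/\varepsilon)$ |
| **Lower bound (Corollary 6)** | $\mathcal R/\sqrt{\ln(n/\varepsilon)}$ |

**Table 1: Complexity Bounds for Problem (1).** The assumptions of the cited works differ in detail. Appendix A has further comparisons.

## 2 The PACER Algorithm

The **P**essimistic **A**nchored **C**onstrained **E**mpirical **R**isk minimizer has three ingredients. It linearizes all functions at an anchor and treats this linear part implicitly. It samples only the nonnegative remainders, and inflates them slightly so that no constraint is badly underestimated. Finally, it pulls each query toward the anchor, which pays for the noise in both gradients and values.

**Notation & Terminology.** Norms are Euclidean. Squares and inequalities of vectors are coordinatewise. For a penalty $\rho>0$, define $\varphi_i:\mathbb R^d\to\mathbb R^M$ by
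$$\varphi_{i0}=f_{i0},\qquad \varphi_{ij}=f_{i0}+\rho f_{ij}\quad(j\ge1).$$
Let $F=\frac1n\sum_i\varphi_i$, with Jacobian $\nabla F$ and linearization $\ell_w(x)=F(w)+\nabla F(w)(x-w)$. We minimize the exact penalty function
$$\Phi:=\max_j F_j=f_0+\rho\max\{0,f_1,\dots,f_m\}.$$
The soft maximum at temperature $\tau>0$ is
$$
S_\tau(U):=\tau\ln\Big(\frac1M\sum_j e^{U_j/\tau}\Big)=\max_{y}\{\langle y,U\rangle-\tau\,\mathrm{KL}(y)\}. \tag{4}
$$
Here $y$ ranges over the simplex, $\mathrm{KL}(y)=\sum_jy_j\ln(My_j)$, and the maximizer is $\nabla S_\tau(U)$. We set $S_0(U)=\max_jU_j$. The function $S_\tau$ is convex and monotone, and it satisfies $S_\tau(U+c\mathbf 1)=S_\tau(U)+c$ and $S_0-\tau\ln M\le S_\tau\le S_0$.

**Algorithm Description.** The state consists of an anchor $\tilde x$, a momentum point $z$, and a running estimate $U$ of $F(\tilde x)$. One epoch updates all three.

> **Algorithm 1: One epoch of PACER**
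>
> **Input:** compact convex $Z\subseteq X$; state $\tilde x\in Z$, $z\in\mathbb R^d$, $U\in\mathbb R^M$; parameters $\theta\in(0,1)$, $\beta,\nu>0$ and $\nu',\xi\ge0$.
>
> Compute $\ell=\ell_{\tilde x}$ by a full pass. Set $z_0=z$, $U_0=(1-\theta)U$ and $\tau_t=(1-\theta)\nu+\theta\nu' t/n$.
>
> **For** $t=1,\dots,n$:
>
> 1. **Implicit step.** Let $h_t(p)=S_{\tau_t}\big(U_{t-1}+\frac\theta n\ell(p)\big)+\frac\beta2\|p-z_{t-1}\|^2$. Find $p_t\in Z$ with $\langle\nabla h_t(p_t),p_t-u\rangle\le\xi$ for all $u\in Z$.
> 2. Set $V_t=U_{t-1}+\frac\theta n\ell(p_t)$, $\;y_t=\nabla S_{\tau_t}(V_t)$ and $x_t=(1-\theta)\tilde x+\theta p_t$.
> 3. **Sampling.** Draw $i$ uniformly from $[n]$ and set
> $$e_t=\tfrac1n\big[\varphi_i(x_t)-\varphi_i(\tilde x)-\nabla\varphi_i(\tilde x)(x_t-\tilde x)\big],\qquad g_t=\big(\nabla\varphi_i(x_t)-\nabla\varphi_i(\tilde x)\big)^{\!\top}y_t.$$
> 4. **Correction.** Set $U_t=V_t+e_t+e_t^2/\tau_0$ and $z_t=p_t-\frac{\theta}{\beta n}g_t$.
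>
> **Return** $x^+=\frac1n\sum_tx_t$, $\;z^+=z_n$, $\;U^+=U_n$.

The epochs follow the schedule
$$
A_0=\frac1L,\qquad A_s=\min\Big\{A_{s-1}+\sqrt{\frac{nA_{s-1}}{2L}},\ \frac{20D^2\ln M}{\varepsilon}\Big\},\qquad \nu_s=\frac{8D^2}{A_s}. \tag{5}
$$
Let $a_s=A_s-A_{s-1}$, and let $K$ be the first index at which the cap is reached.

To initialize, take any $w\in X$ and let $x^0$ minimize $S_{\nu_0}(\ell_w(\cdot))$ over $X$ to within $LD^2/2$. Set $z^0=x^0$ and $U^0=F(x^0)$. For $s=1,\dots,K$, obtain $(x^s,z^s,U^s)$ from the previous state by Algorithm 1 with
$$
Z=X,\quad \theta=\frac{a_s}{A_s},\quad\beta=\frac1{A_s},\quad\nu=\nu_{s-1},\quad\nu'=0,\quad\xi=\frac{D^2}{nKA_s}.
$$
PACER outputs $x^K$.

**Computational Complexity.** An epoch makes at most $3n$ queries and stores one Jacobian. The implicit step makes no queries. Let $G=\max_j\max_{x\in X}\|\nabla F_j(x)\|$. If a query and a projection onto $X$ each cost $O(md)$, the total running time is
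$$\tilde O\big(md\,(n+\sqrt{n\kappa}+GD/\varepsilon)\big),$$
as shown in Appendix D. The $1/\varepsilon$ term carries no power of $n$.

## 3 Theoretical Analysis

Throughout, $n\ge4$, $m\ge1$ and $\kappa\ge2$.

**Assumption 1.** The set $X$ is closed and convex with diameter at most $D$. Each $f_{ij}$ is convex on $\mathbb R^d$. It is $L_0$-smooth for $j=0$ and $L_1$-smooth for $j\ge1$. Problem (1) has a solution $x_\star$ and a multiplier $\pi\in\mathbb R^m_+$, meaning that $f_0+\sum_j\pi_jf_j\ge f_\star$ on $X$. We are given $D$, a number $\rho\ge1+\|\pi\|_1$, and a number $L\ge L_0+\rho L_1$.

Let $v=\max\{0,f_1,\dots,f_m\}$. On $X$ we have $\Phi-f_\star\ge(\rho-\|\pi\|_1)v\ge v$ and $\Phi-f_\star\ge f_0-f_\star$. Hence $x_\star$ minimizes $\Phi$ over $X$ with value $f_\star$, and $\mathbb E\Phi(x)-f_\star\le\varepsilon$ implies (2).

**Convergence Analysis.**

**Theorem 2.** *Under Assumption 1, the output of PACER satisfies $\mathbb E\Phi(x^K)-f_\star\le\varepsilon$. The number of queries is*
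$$O\big(n\ln\ln n+\sqrt{n\kappa\ln M}\big).$$

**Corollary 3.** *Suppose in addition that $f_0$ is $\mu$-strongly convex. Let $J=\lceil\log_2\kappa\rceil$ and $\delta\in(0,\frac12)$. Restarted PACER finds $x$ with $\Phi(x)-f_\star\le\varepsilon$, with probability at least $1-\delta$, using*
$$O\big((n\ln\ln n+\sqrt{n(L/\mu)\ln M})\,J\ln(J/\delta)\big)$$
*queries.*

The proof centers on the vector $B_t=F(\tilde x)-\ell_{x_t}(\tilde x)\ge0$. Because $x_t$ is pulled toward the anchor, each step gains $(1-\theta)\langle y_t,B_t\rangle/n$. The gradient noise $\mathbb E\|g_t\|^2$ and the value noise $\mathbb E\langle y_t,e_t^2\rangle$ are both bounded by multiples of this same quantity, with the same weights $y_t$. Half of the gain cancels each of them.

This cancellation says nothing about constraints to which $y_t$ gives little weight. The term $e_t^2/\tau_0$ handles those: it makes the exponential of each underestimation error a supermartingale.

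**Dependence on the Number of Constraints.** The factor $\sqrt{\ln M}$ appears because the value noise is bounded using the diameter of $X$. Running the same epochs inside small balls moves $\ln M$ to a separate term.

**Theorem 4.** *Under Assumption 1, there is a randomized algorithm that achieves $\mathbb E\Phi(x)-f_\star\le\varepsilon$ with*
$$O\Big(\min\Big\{\big(n+\sqrt{n\kappa}+(n^2\kappa\ln M)^{1/3}\big)\ln\kappa,\ \ n\sqrt\kappa\Big\}\Big)$$
*queries.*

The cube-root term is necessary.

**Theorem 5.** *Let $K_\star=\min\{(\kappa\ln M/n)^{1/3},\sqrt\kappa\}$, and suppose that $K_\star\ge600\big(1+\sqrt{\kappa\ln(n\kappa)/n}\big)$. There are a dimension $d$ and a set $X$ for which any randomized algorithm that guarantees (2) under Assumption 1 needs $\Omega(nK_\star)$ queries. This holds even if $f_0\equiv0$ and the constraints are strictly feasible.*

The hard instance hides a chain of coordinates. Each link is named by a codeword whose bits are scattered among the examples. The other constraints are decoys, one for every wrong sequence of codewords. The distance of the code keeps the decoys satisfied at the solution. Yet a constant fraction of the examples must be read before the right link can be told from the decoys.

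**Corollary 6.** *There are absolute constants $c,C>0$ such that, for $\kappa\ge C$, the optimal query complexity $Q$ of (2), in the worst case over dimensions and instances, satisfies*
$$c\,\mathcal R/\sqrt{\ln(n\kappa)}\le Q\le C\,\mathcal R\ln\kappa .$$

*Proof.* The upper bound is Theorem 4. Woodworth and Srebro (2016) show that, for $\kappa$ above an absolute constant and in high dimension, any randomized algorithm needs $\Omega(n+\sqrt{n\kappa})$ queries to minimize an average of $n$ convex $L$-smooth functions over a ball of diameter $D$ to expected accuracy $\varepsilon$. This is the case $f_{ij}\equiv-1$ for $j\ge1$.

The last term of (3) equals $nK_\star$. Either Theorem 5 applies to it, or it is at most $600(n+\sqrt{n\kappa\ln(n\kappa)})$. ∎

## 4 Conclusion

Accelerated variance reduction extends to finite-sum constraints, and (3) gives the price of $m$ constraints up to logarithms in $n$ and $\kappa$.

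Some questions remain. The two sides of Corollary 6 differ by logarithmic factors. The algorithms need a bound on the multiplier, and Theorem 4 counts queries only. The lower bound uses high dimension and queries inside $X$. It would also be useful to know the complexity when a query returns one vector–Jacobian product in place of the whole Jacobian of an example.

# Appendix

Appendix A discusses related work. Appendix B proves the upper bounds, and Appendix C proves the lower bound. Appendix D bounds the arithmetic cost.

## A Comparisons to Existing Literature

**Constrained and Min-Max Finite Sums.** Lin et al. (2018) apply variance reduction to (1) within a level-set method. For few constraints, Xu (2022) searches for the multiplier by cutting planes. Pairing that search with an accelerated finite-sum solver is a natural route to $\sqrt{n\kappa}$, but it costs a factor polynomial in $m$, along with logarithms.

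Yu et al. (2024) minimize the largest of $m$ empirical risks, each on $n$ examples, with leading term $m\sqrt{n\ln m}/\varepsilon$ in single gradients. Our proofs apply to any maximum of smooth convex finite sums. For that problem, Theorem 2 gives $O(mn\ln\ln n+m\sqrt{n\ln m/\varepsilon})$ single gradients.

**Techniques.** We use several known devices.

- Cancelling gradient noise by a pull toward the anchor is due to Allen-Zhu (2017). The weights (5) follow Song et al. (2020).
- Mehta et al. (2024) let a term in the primal update absorb the noise of the loss values that drive a dual update. They measure progress against a fixed saddle point. We use the first device in Lemma 8, with a Bregman term in place of their squared distances, and the second in Lemma 9.
- The remainder estimator $e_t$ appears in Zhang and Xiao (2022) for nonconvex problems.
- The quadratic inflation rests on the inequality behind the Prod algorithm (Cesa-Bianchi et al., 2007).
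- The implicit treatment of linearized constraints is as in Nesterov (2004) and Zhang and Lan (2022).
- The outer loop of Theorem 4 is a contracting proximal method (Doikov and Nesterov, 2020). Minimizing a soft maximum over small balls follows Carmon et al. (2021).
- Chains with a flat region, spread over random components, appear in the lower bounds of Woodworth and Srebro (2016). Appendix C adds the coded decoys.

## B Convergence Analysis of PACER

### B.1 Overview

Lemma 7 bounds both noise terms by one Bregman vector. Lemma 8 turns this into a guarantee for one epoch. Theorem 2 follows by telescoping, and Theorem 4 by applying Lemma 8 inside balls. The lemmas use only that every coordinate of every $\varphi_i$ is convex and $L$-smooth.

Let $\mathbb E_t$ denote expectation over the sample drawn at step $t$, given the past. The vectors $p_t,V_t,y_t,x_t$ are determined before that sample is drawn.

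### B.2 Technical Lemmas

**Lemma 7 (Noise Bound).** *Let $Z$ have diameter at most $D_Z$, and let $B_t=F(\tilde x)-\ell_{x_t}(\tilde x)$. Then*
$$
0\le e_t\le\frac{L\theta^2D_Z^2}{2n}\mathbf 1,\qquad \mathbb E_t\langle y_t,e_t^2\rangle\le\frac{2L\theta^2D_Z^2}{n^2}\langle y_t,B_t\rangle,\qquad \mathbb E_t\|g_t\|^2\le2L\langle y_t,B_t\rangle .
$$

*Proof.* We have $\|x_t-\tilde x\|\le\theta D_Z$, so the first claim follows from convexity and smoothness.

Let $\Delta_{ij}=\nabla\varphi_{ij}(x_t)-\nabla\varphi_{ij}(\tilde x)$. A convex $L$-smooth function on $\mathbb R^d$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\Delta_{ij}\|^2\le2L\big[\varphi_{ij}(\tilde x)-\varphi_{ij}(x_t)-\langle\nabla\varphi_{ij}(x_t),\tilde x-x_t\rangle\big].$$
Hence $\mathbb E_t\|\Delta_{ij}\|^2\le2LB_{t,j}$. By convexity, $ne_{t,j}\le\langle\Delta_{ij},x_t-\tilde x\rangle\le\theta D_Z\|\Delta_{ij}\|$, which gives the second claim. The third follows from $\|g_t\|^2\le\sum_jy_{t,j}\|\Delta_{ij}\|^2$. ∎

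**Lemma 8 (Epoch Bound).** *Let $\gamma=\frac{2L\theta^2}{(1-\theta)n}$, and assume that*
$$\beta\ge\gamma,\qquad \tau_0=(1-\theta)\nu\ge8\gamma D_Z^2. \tag{6}$$
*Then, for every fixed $u\in Z$ and every $j$,*
$$
\mathbb E\Big[S_{\tau_n}(U^+)+\frac\beta2\|z^+-u\|^2\Big]\le(1-\theta)S_\nu(U)+\theta S_{\nu'}(F(u))+\frac\beta2\|z-u\|^2+n\xi, \tag{7}
$$
$$
\mathbb E\exp\Big(\frac{F_j(x^+)-U_j^+}{\tau_0}\Big)\le\exp\Big(\frac{F_j(\tilde x)-U_j}{\nu}\Big). \tag{8}
$$

*Proof.* By Lemma 7 and (6), every coordinate of $e_t$ lies in $[0,\tau_0/32]$.

**Step 1: the dual update.** The vector $y_t$ attains the maximum in (4) for $V_t$ and $\tau_t$. It is also a candidate in (4) for $U_{t-1}$ and $\tau_{t-1}$. Therefore
$$
S_{\tau_t}(V_t)\le S_{\tau_{t-1}}(U_{t-1})+\frac\theta n\big[\langle y_t,\ell(p_t)\rangle-\nu'\mathrm{KL}(y_t)\big].
$$
Put $\bar e=e_t+e_t^2/\tau_0$, so that $0\le\bar e\le\frac32e_t\le\tau_t\mathbf 1$. Using $\exp(a)\le1+a+a^2$ on $[0,1]$ and $\tau_t\ge\tau_0$,
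$$
S_{\tau_t}(U_t)-S_{\tau_t}(V_t)=\tau_t\ln\sum_jy_{t,j}\exp(\bar e_j/\tau_t)\le\langle y_t,e_t\rangle+\frac4{\tau_0}\langle y_t,e_t^2\rangle .
$$

**Step 2: the primal update.** We have $\nabla h_t(p_t)=\frac\theta n\nabla F(\tilde x)^\top y_t+\beta(p_t-z_{t-1})$. The condition on $p_t$ thus gives
$$
\frac\beta2\|p_t-u\|^2\le\frac\beta2\|z_{t-1}-u\|^2+\frac\theta n\langle y_t,\nabla F(\tilde x)(u-p_t)\rangle+\xi .
$$
Expanding the definition of $z_t$,
$$
\frac\beta2\|z_t-u\|^2=\frac\beta2\|p_t-u\|^2+\frac\theta n\langle g_t,u-p_t\rangle+\frac{\theta^2\|g_t\|^2}{2\beta n^2}.
$$

**Step 3: cancelling the noise.** Let $\Psi_t=S_{\tau_t}(U_t)+\frac\beta2\|z_t-u\|^2$. Note that
$$\mathbb E_te_t=\tfrac1n(F(x_t)-\ell(x_t)),\qquad \mathbb E_tg_t=(\nabla F(x_t)-\nabla F(\tilde x))^\top y_t.$$
Adding the four relations of Steps 1 and 2 yields
$$
\mathbb E_t\Psi_t-\Psi_{t-1}\le\xi+\frac{\langle y_t,\omega_t\rangle-\theta\nu'\mathrm{KL}(y_t)}n+\frac{4\,\mathbb E_t\langle y_t,e_t^2\rangle}{\tau_0}+\frac{\theta^2\,\mathbb E_t\|g_t\|^2}{2\beta n^2}, \tag{9}
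$$
where $\omega_t=\theta\ell(p_t)+F(x_t)-\ell(x_t)+\theta\nabla F(x_t)(u-p_t)$.

The definition of $x_t$ gives
$$\ell(x_t)=(1-\theta)F(\tilde x)+\theta\ell(p_t),\qquad \theta(u-p_t)=\theta(u-x_t)+(1-\theta)(\tilde x-x_t).$$
Consequently,
$$\omega_t=\theta\,\ell_{x_t}(u)-(1-\theta)B_t\le\theta F(u)-(1-\theta)B_t .$$
By Lemma 7 and (6), each of the last two terms of (9) is at most $\frac{1-\theta}{2n}\langle y_t,B_t\rangle$. The terms in $B_t$ cancel, and (4) gives
$$\mathbb E_t\Psi_t-\Psi_{t-1}\le\xi+\frac\theta nS_{\nu'}(F(u)).$$
Summing over $t$ and using $S_{\tau_0}(U_0)=(1-\theta)S_\nu(U)$ proves (7).

**Step 4: underestimation.** By convexity,
$$F(x^+)\le\frac1n\sum_tF(x_t)=(1-\theta)F(\tilde x)+\frac\theta n\sum_t\ell(p_t)+\sum_t\mathbb E_te_t.$$
Subtracting $U^+$ gives
$$
F(x^+)-U^+\le(1-\theta)(F(\tilde x)-U)+\sum_t\big(\mathbb E_te_t-e_t-e_t^2/\tau_0\big).
$$
For $a=e_{t,j}/\tau_0\in[0,\frac12]$ we have $\exp(-a-a^2)\le1-a$. Hence
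$$\mathbb E_t\exp(\mathbb E_ta-a-a^2)\le\exp(\mathbb E_ta)(1-\mathbb E_ta)\le1.$$
Applying this for $t=n,\dots,1$ and using $(1-\theta)/\tau_0=1/\nu$ proves (8). ∎

### B.3 Proof of Main Result

*Proof of Theorem 2.* In epoch $s$,
$$\gamma=\frac{2La_s^2}{nA_sA_{s-1}}\le\frac1{A_s}=\beta,\qquad \tau_0=\tau_n=\nu_s=\frac{8D^2}{A_s}.$$
Thus (6) holds.

On $X$ we have $\ell_w\le F\le\ell_w+\frac{LD^2}2\mathbf 1$. The initialization therefore satisfies $S_{\nu_0}(U^0)\le f_\star+LD^2$. Multiply (7) by $A_s$, take $u=x_\star$, and sum over the epochs:
$$
A_K\,\mathbb E\big[S_{\nu_K}(U^K)-f_\star\big]\le A_0LD^2+\tfrac12D^2+D^2=\tfrac52D^2 .
$$
Since $U^0=F(x^0)$, induction on (8) gives $\mathbb E\exp((F_j(x^K)-U^K_j)/\nu_K)\le1$ for every $j$. By Jensen's inequality,
$$\mathbb E\max_j(F_j(x^K)-U_j^K)\le\nu_K\ln M.$$
Also, $\max_jU^K_j\le S_{\nu_K}(U^K)+\nu_K\ln M$. As $M\ge2$, we conclude that
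$$
\mathbb E\Phi(x^K)-f_\star\le\frac{(\frac52+16\ln M)D^2}{A_K}\le\frac{20D^2\ln M}{A_K}=\varepsilon .
$$

It remains to bound $K$. Until the cap is reached, $b_s=2LA_s/n$ satisfies $b_0=2/n$ and $b_s=b_{s-1}+\sqrt{b_{s-1}}$. In particular $b_s\ge n^{-2^{-s}}$, which is at least $\frac12$ after $\lceil\log_2\log_2n\rceil$ epochs. From then on, $\sqrt{b_s}\ge\sqrt{b_{s-1}}+\frac13$. The cap corresponds to $b_s=40\kappa\ln M/n$, so
$$K\le\lceil\log_2\log_2n\rceil+\big\lceil19\sqrt{\kappa\ln M/n}\big\rceil.$$
The method makes at most $(3K+2)n$ queries. ∎

*Proof of Corollary 3.* A minimizer of $S_0(\ell_w(\cdot))$ over $X$ has gap $\Phi-f_\star\le LD^2/2$. Suppose that $x$ has gap at most $\Delta$. Since $\Phi$ is $\mu$-strongly convex, $x_\star$ lies within distance $\sqrt{2\Delta/\mu}$ of $x$.

Run PACER on the intersection of $X$ with that ball, with target $\Delta/4$. The parameter $\kappa$ of this run is $32L/\mu$. By Markov's inequality, the output has gap at most $\Delta/2$ with probability at least $\frac12$. Keep the best of $\lceil\log_2(J/\delta)\rceil$ independent runs, evaluating $\Phi$ with $n$ queries each. A union bound over $J$ such rounds completes the proof. ∎

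### B.4 Modification for Very Many Constraints

We first show that Algorithm 1 converges linearly on proximal subproblems, at a rate that does not depend on $M$.

**Lemma 9 (Proximal Solver).** *Let $\psi=\frac1n\sum_i\psi_i$, where each $\psi_i:\mathbb R^d\to\mathbb R^M$ has convex $L$-smooth coordinates. Let $w\in X$, $L/n\le\lambda\le L$ and $0<r\le R$, with $r^2\le n\tau/L$. Define*
$$P(z)=S_\tau(\psi(z))+\frac\lambda2\|z-w\|^2,\qquad Z=\{z\in X:\|z-w\|\le R\}.$$
*For any integer $k\ge1$, $O(nk)$ queries yield $v\in Z$ with*
$$\mathbb EP(v)-\min_ZP\le\frac{2L^2D^2}\lambda\exp\Big(-\frac{kr}{32R}\Big).$$

*Proof.* Let $\chi_i=\psi_i+\frac\lambda2\|\cdot-w\|^2\mathbf 1$, with average $\chi$. Its coordinates are $2L$-smooth and $\lambda$-strongly convex, and $P=S_\tau\circ\chi$.

Let $z^\circ$ minimize $P$ over $Z$, and let $y^\circ=\nabla S_\tau(\chi(z^\circ))$. The functions $P$ and $\langle y^\circ,\chi\rangle$ have the same gradient at $z^\circ$, so $z^\circ$ also minimizes the latter over $Z$. Define
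$$W(\tilde x,U)=S_\tau(U)+\langle y^\circ,\chi(\tilde x)-U\rangle-P(z^\circ).$$
By convexity of $S_\tau$,
$$
W(\tilde x,U)\ge\langle y^\circ,\chi(\tilde x)-\chi(z^\circ)\rangle\ge\frac\lambda2\|\tilde x-z^\circ\|^2. \tag{10}
$$

Run Algorithm 1 on the $\chi_i$, starting each epoch from $z=\tilde x$, with
$$\theta=\frac r{16R},\qquad \beta=\frac{\lambda\theta}2,\qquad \nu=\nu'=\tau,\qquad \xi=0.$$
Now $\gamma=\frac{4L\theta^2}{(1-\theta)n}$ and $D_Z=2R$. Since $\theta\le\frac1{16}$ and $\lambda\ge L/n$, we have $\gamma\le\beta$. Moreover,
$$8\gamma D_Z^2=\frac{Lr^2}{2(1-\theta)n}\le(1-\theta)\tau.$$
So Lemma 8 applies, with $\tau_n=\tau$.

Jensen's inequality and (8) give $\mathbb E[\chi(x^+)-U^+]\le(1-\theta)(\chi(\tilde x)-U)$. Combining this with (7) at $u=z^\circ$ and with (10),
$$
\mathbb EW(x^+,U^+)\le(1-\theta)W(\tilde x,U)+\frac\beta2\|\tilde x-z^\circ\|^2\le\Big(1-\frac\theta2\Big)W(\tilde x,U).
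$$

To pass from distance to function value, use the full-batch step
$$T(x)=\arg\min_{v\in Z}\big\{S_\tau(\chi(x)+\nabla\chi(x)(v-x))+L\|v-x\|^2\big\}.$$
Smoothness and convexity give $P(T(x))\le P(z^\circ)+L\|x-z^\circ\|^2$. Start from $\tilde x=T(w)$ and $U=\chi(\tilde x)$, so that $W\le LD^2$. Run $k$ epochs and output $T$ of the last anchor. By (10), the expected error is at most $\frac{2L}\lambda\cdot LD^2\exp(-\theta k/2)$. ∎

*Proof of Theorem 4.* In this proof, let $A_s=s^2/4$ and $a_s=A_s-A_{s-1}$, so that $a_s^2\le A_s$. Start from $x^0=z^0\in X$. At step $s$, define
$$
\psi_i(z)=A_s\,\varphi_i\Big(\frac{A_{s-1}x^{s-1}+a_sz}{A_s}\Big),
$$
choose $z^s\in X$ as described below, and set $x^s=(A_{s-1}x^{s-1}+a_sz^s)/A_s$. The coordinates of $\psi_i$ are convex and $L$-smooth, and
$$
\psi(z^s)=A_sF(x^s),\qquad\psi(x_\star)\le A_{s-1}F(x^{s-1})+a_sf_\star\mathbf 1. \tag{11}
$$

**Step 1: the full-batch bound.** Let $z^s$ minimize over $X$ the largest coordinate of the linearization of $\psi$ at $z^{s-1}$, plus $\frac L2\|z-z^{s-1}\|^2$. Then
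$$S_0(\psi(z^s))\le S_0(\psi(x_\star))+\tfrac L2\big(\|z^{s-1}-x_\star\|^2-\|z^s-x_\star\|^2\big).$$
With (11), this telescopes to $\Phi(x^s)-f_\star\le2LD^2/s^2$. We recover the classical bound of $O(n\sqrt\kappa)$ queries.

**Step 2: the stochastic method.** Set
$$
K=\Big\lceil\max\Big\{\sqrt{\frac{8\kappa}n},\Big(\frac{8\kappa\ln M}n\Big)^{1/3}\Big\}\Big\rceil,\quad\lambda=\frac{LK^2}{8\kappa},\quad\tau=\frac{\lambda D^2}{\ln M},\quad r=\frac D{\sqrt K},\quad\zeta=\frac D{4K}.
$$
It suffices to show that $O(nK\ln\kappa)$ queries are enough. If $K^2>8\kappa$, Step 1 already does so. Otherwise $L/n\le\lambda\le L$, $r^2\le n\tau/L$ and $\zeta\le r/4$.

Let $P_s(z)=S_\tau(\psi(z))+\frac\lambda2\|z-z^{s-1}\|^2$. For $R=r,2r,4r,\dots$, call the solver of Lemma 9 with $w=z^{s-1}$ and $k=\lceil32(R/r)\ln(10^5\kappa^4)\rceil$. Accept as $z^s$ the first output that lies within distance $R/2$ of $z^{s-1}$. Any $R\ge2D$ is accepted, so the $K$ steps make at most $3K^2$ calls.

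Say that a call *fails* if its error exceeds $\lambda\zeta^2/2$. By Markov's inequality, this has conditional probability at most
$$\frac{4096\kappa^2}{10^5\kappa^4}\le\frac1{3K^2\kappa}.$$
So with probability at least $1-1/\kappa$, no call fails. Steps 3 and 4 assume this event. On it, each output is within distance $\zeta$ of the minimizer over its ball.

**Step 3: accuracy.** Let $\hat z^s$ minimize $P_s$ over $X$. For the accepted radius, the minimizer over the ball is within distance $R/2+\zeta<R$ of the center. It therefore equals $\hat z^s$. By strong convexity,
$$
P_s(z^s)\le P_s(x_\star)-\frac\lambda2\|\hat z^s-x_\star\|^2+\frac{\lambda\zeta^2}2\le P_s(x_\star)-\frac\lambda2\|z^s-x_\star\|^2+\frac{\lambda D^2}{2K}.
$$
The second inequality uses $\|z^s-x_\star\|^2-\|\hat z^s-x_\star\|^2\le2D\zeta$.

Insert (11) and sum over $s$, noting that $S_\tau(A_0F(x^0))=0$:
$$S_\tau(A_KF(x^K))-A_Kf_\star+\frac\lambda2\sum_s\|z^s-z^{s-1}\|^2\le\lambda D^2.$$
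Since $\tau\ln M=\lambda D^2$, it follows that
$$
A_K(\Phi(x^K)-f_\star)+\frac\lambda2\sum_s\|z^s-z^{s-1}\|^2\le2\lambda D^2 .
$$
Hence $\Phi(x^K)-f_\star\le8\lambda D^2/K^2=\varepsilon$ and $\sum_s\|z^s-z^{s-1}\|^2\le4D^2$.

**Step 4: cost.** Suppose that the accepted radius $R$ exceeds $r$. Then $R/2$ was rejected, so the minimizer over that ball is at distance more than $R/4-\zeta\ge R/8$ from $z^{s-1}$. The same is true of $\hat z^s$, which either equals that minimizer or lies outside that ball. In all cases, therefore,
$$R\le8\|z^s-z^{s-1}\|+2r.$$
The radii tried at step $s$ add up to at most $2R$. By Cauchy–Schwarz, the sum of $R/r$ over all calls is at most
$$4K+\frac{16\sqrt K\cdot2D}r=36K.$$
The total cost is $O(nK\ln\kappa)$ queries.

**Step 5: failures.** Abort if this budget is exceeded. Compute also a minimizer of $S_0(\ell_{x^0}(\cdot))$ over $X$, whose gap is at most $LD^2/2$. Return the available point with the smaller value of $\Phi$. Its expected gap is at most $\varepsilon+LD^2/(2\kappa)=\frac32\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

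## C Proof of the Lower Bound

We prove Theorem 5. The symbols introduced here are local to this appendix.

### C.1 Determining Constants

Let $K=\lfloor K_\star/300\rfloor$ and $h=\lceil2700nK^2/\kappa\rceil$. The hypothesis gives $K\ge K_\star/600$ and $nK^2/\kappa\ge\ln(n\kappa)$. Thus
$$2700\ln(n\kappa)\le h\le5400nK^2/\kappa.$$
Combining this with $K^2\le\kappa/300^2$ and $K^3\le\kappa\ln M/(300^3n)$ yields
$$
16h\le n,\qquad4^{hK}\le m,\qquad2^h\ge5400\,nK^5. \tag{12}
$$
Put $N=16h$, $b=\lfloor n/N\rfloor$ and $q=\lfloor hb/6\rfloor$. Then $n/384\le q\le n$. We show that fewer than $Kq$ queries do not suffice.

### C.2 The Hard Instance

**Code.** Fix $\mathcal C\subset\{0,1\}^N$ with $4^h$ words, any two of which agree in at most $3N/4$ positions. Such a code exists by the Gilbert–Varshamov argument. A Hamming ball of radius $N/4$ holds at most a fraction $e^{-N/8}$ of the cube, so greedy selection finds at least $e^{2h}\ge4^h$ words.

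**Secrets.** Fix disjoint groups $I_1,\dots,I_N\subset[n]$ of size $b$. For each stage $k\in[K]$, draw a word $c_k^\star\in\mathcal C$ and, for each $g\in[N]$, a *carrier* $i_{k,g}\in I_g$. All draws are uniform and independent.

**Domain.** A point $x$ has a coordinate $x_0$ and coordinates $x_{k,c}$ for $k\in[K]$ and $c\in\mathcal C$. Let
$$X=\{x\ge0:\|x\|\le D/2\},\qquad w=\frac D{60K^{3/2}}.$$
A point of $X$ has at most $900K^3$ coordinates larger than $w$.

**Links.** Let $\sigma=Lw/4$, $\bar\sigma=N\sigma/n$ and
$$H(t)=\frac L4\int_0^t\min\{w,(s-w)_+\}\,ds .$$
The function $H$ is convex and $L/4$-smooth. Both $H$ and $H'$ vanish on $(-\infty,w]$, and $\sigma(t-2w)\le H(t)\le\sigma t_+$.

**Constraints.** There is one constraint for each $\mathbf c=(c_1,\dots,c_K)\in\mathcal C^K$. By (12) there are at most $m$ of these, and we set any remaining constraints to $-1$. Reading $x_{0,c_0}$ as $x_0$, define
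$$
f_{i,\mathbf c}(x)=4K\bar\sigma w-\bar\sigma x_0+\sum_{k=1}^K\delta_k(i,\mathbf c)\,H\big(x_{k-1,c_{k-1}}-x_{k,c_k}\big). \tag{13}
$$
Here $\delta_k(i,\mathbf c)=1$ if both of the following hold, and $\delta_k(i,\mathbf c)=0$ otherwise:

- $c_l=c_l^\star$ for all $l<k$;
- $i=i_{k,g}$ for a position $g$ at which $c_k$ and $c_k^\star$ agree.

Each $f_{i,\mathbf c}$ is convex. It is $L$-smooth because $\sum_k(v_{k-1}-v_k)^2\le4\sum_kv_k^2$. We take $f_{i0}\equiv0$, $\pi=0$ and $\rho=1$.

Say that $x$ *hits* stage $k$ if $x_{k,c_k^\star}>w$.

**Lemma 10.** *The instance is strictly feasible. If $x\in X$ does not hit stage $K$, then $f_{\mathbf c^\star}(x)\ge3\varepsilon$.*

*Proof.* Set $x_0$ and all $x_{k,c_k^\star}$ to $20Kw$, and all other coordinates to zero. This point has norm $20Kw\sqrt{K+1}\le D/2$.

For a constraint $\mathbf c$, the only link that can be nonzero here is at the first $k$ with $c_k\ne c_k^\star$. That link is present in at most $3N/4$ examples. Hence
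$$f_{\mathbf c}\le(4-20+15)K\bar\sigma w<0 .$$

For the second claim, every link of $\mathbf c^\star$ is present in exactly $N$ examples. The bound $H(t)\ge\sigma(t-2w)$ telescopes to
$$
f_{\mathbf c^\star}(x)\ge\bar\sigma\big(2Kw-x_{K,c_K^\star}\big)\ge K\bar\sigma w=\frac{hLD^2}{900nK^2}\ge3\varepsilon. \qquad ∎
$$

### C.3 Completing the Proof

Consider a deterministic algorithm that makes fewer than $Kq$ queries. Treat its output as one more query, and pad the run to exactly $Kq$ queries. Split these into $K$ consecutive blocks of length $q$.

In the *truncated run*, the queries of block $k$ are answered with the sum in (13) cut off after its $k$th term. Let $\mathcal E$ be the event that, in the truncated run, a query in some block $k$ hits a stage $l\ge k$.

If $x\in X$ does not hit stage $l$, then term $l+1$ of (13) has zero value and zero gradient at $x$ for every $i$ and $\mathbf c$. Indeed, that term is present only if $c_l=c_l^\star$, and its argument is then at most $w$ because $x\ge0$. So outside $\mathcal E$, the true and truncated runs coincide, and the output does not hit stage $K$.

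To bound $\mathbb P(\mathcal E)$, fix $k$ and condition on the secrets of stages $1,\dots,k-1$. This fixes the truncated run before block $k$.

**Later stages.** For $l>k$, the queries of block $k$ are independent of $c_l^\star$. They hit stage $l$ with probability at most $900K^3q\,4^{-h}$.

**The current stage.** An answer in block $k$ depends on the secrets of stage $k$ only through two things: whether the queried index is a carrier $i_{k,g}$ and, if it is, the $g$th bit of $c_k^\star$. Call a query a *discovery* if its index is a stage-$k$ carrier that was not queried earlier in the block.

First fix $c_k^\star$. The times of the first $h$ discoveries determine the run up to the last of them. They therefore determine the carriers of $h$ distinct groups, and any specified $h$ carriers occur with probability $b^{-h}$. Hence
$$
\mathbb P(\text{at least }h\text{ discoveries})\le\binom qh b^{-h}\le\Big(\frac{eq}{hb}\Big)^h\le2^{-h}.
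$$

Next fix the carriers and let $c_k^\star$ vary. A run of block $k$ with fewer than $h$ discoveries is determined by the sequence of bits it discovers. There are fewer than $2^h$ such runs. Together they raise at most $2^h\cdot900K^3q$ coordinates above $w$, and this set of coordinates does not depend on $c_k^\star$. Therefore
$$
\mathbb P(\text{block }k\text{ has fewer than }h\text{ discoveries and hits stage }k)\le900K^3q\,2^{-h}.
$$

**Conclusion.** Summing over blocks and stages and using (12),
$$
\mathbb P(\mathcal E)\le K\big(2^{-h}+900K^3q\,2^{-h}+900K^4q\,4^{-h}\big)\le2700\,nK^52^{-h}\le\tfrac12 .
$$
By Lemma 10, the expected constraint violation is at least $\frac32\varepsilon$. A randomized algorithm is a mixture of deterministic ones, so it violates (2) on some instance of the family. At least $Kq=\Omega(nK_\star)$ queries are necessary. ∎

## D Implementation Details

**The Implicit Step.** In epoch $s$ of PACER, $h_t$ is $\beta$-strongly convex and $\Lambda$-smooth, where
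$$
\Lambda=\beta+\frac{\theta^2G^2}{n^2\nu_s},\qquad\text{so that}\qquad\frac\Lambda\beta=1+\frac{a_s^2G^2}{8n^2D^2}.
$$
Suppose that $h_t(p)-\min_Xh_t\le\delta$. For all $u\in X$ and $\alpha\in(0,1]$, smoothness along the segment from $p$ to $u$ gives
$$\langle\nabla h_t(p),p-u\rangle\le\frac\delta\alpha+\frac{\alpha\Lambda D^2}2.$$
Taking $\alpha=\xi/(\Lambda D^2)$ shows that $\delta=\xi^2/(2\Lambda D^2)$ is accurate enough.

One projected gradient step from a point of $X$ has error at most $\Lambda D^2/2$. The accelerated projected gradient method (Nesterov, 2004) then reaches error $\delta$ in $O(\sqrt{\Lambda/\beta}\,\ln(nK\Lambda/\beta))$ iterations. Each iteration uses one projection and $O(md)$ arithmetic operations.

Over the whole run,
$$
\sum_{s=1}^Kn\sqrt{\Lambda/\beta}\le nK+\frac{GA_K}D=nK+\frac{20\,GD\ln M}\varepsilon .
$$
The initialization minimizes a $(G^2/\nu_0)$-smooth function to accuracy $LD^2/2$, which takes $O(1+G/(LD))$ more iterations. This proves the running time stated in Section 2.

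**Unequal Sample Sizes.** Suppose that some $f_j$ averages only $n_j<n$ terms. Repeat each term $\lfloor n/n_j\rfloor$ times, pad with zeros, and rescale. This puts the problem in the form (1) and at most doubles the smoothness constant.
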